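# On the stability and finite-memory approximation of the tightest closed-loop interval estimator for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the tightest interval estimator of a continuous-time linear system can be approximated with finite memory when measurements are used. The noise bounds are constant, and we assume that each input controls and each output observes the state, as in any minimal single-input single-output system. We determine exactly the worst-case gain from the initial state to the set of states consistent with the data. Its growth rate $\chi$ settles the question unless $\chi=0$. If $\chi<0$, moving-window estimators converge to the tightest one exponentially in the window length, uniformly in the data. If $\chi>0$ and the order is at least two, there is a gap $\gamma>0$ that does not shrink with the memory. Specifically, suppose an estimator keeps a finite window of data, together with finitely many bits or finitely many real numbers that depend continuously on the data. Then, on some measurement record, it infinitely often returns an interval of diameter at least $\gamma$ while the tightest interval is a point. This case occurs whenever the impulse response vanishes somewhere, a pole is not real, or a zero lies in the open right half-plane. The first case occurs for stable single-input single-output relaxation systems.

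## I. Introduction

When disturbances and sensor errors are only known to be bounded, all that can be said about the state is that it lies in the set of values consistent with the measurements [4], [14]. This set is costly to propagate [10], [15]. Interval observers [9], [12] enclose it in a box generated by a few differential equations.

Bako and Andrieu [1] asked for the tightest such box, namely the intersection of all valid ones. They obtained it in open loop and noted that it appears to be infinite dimensional. They therefore proposed approximations that trade cost against tightness, among them a recursion over a window of length $T$. In [1] and [2], measurements enter through an observer gain. The intersection of *all* closed-loop interval estimators, however, is the interval hull of the consistent set.

Does the trade-off survive for this estimator? One might expect so. The Kalman filter of a controllable and observable system forgets its past exponentially fast, which suggests that a long window or a large state should be nearly tight. We show that this expectation fails for broad classes of systems, and we identify the quantity that decides. Our results concern constant noise bounds and systems in which each input controls and each output observes the state.

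1. The worst-case gain from the initial state to the consistent set at time $T$ equals a quantity $K(T)$ defined by linear interpolation problems (Theorem 1). It does not depend on the noise bounds. Let $\chi$ be its exponential growth rate.
2. If $\chi<0$, moving windows approximate the tightest estimator exponentially well on all data (Proposition 1).
3. If the order is at least two and $K$ is unbounded, in particular if $\chi>0$, the worst-case error of every finite-memory estimator is at least a constant that depends only on the system (Theorem 2). This is stronger than the absence of an exact realization: the error does not tend to zero as the memory grows.
4. For order at least two, $\chi>0$ whenever there is a sign change of an impulse response, a channel of relative degree at least two, a non-real pole, or a zero in the open right half-plane. It also holds for almost every system with at least three states and three disturbance inputs (Theorem 3). Stable single-input single-output (SISO) relaxation systems have $\chi<0$ (Theorem 4).

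The mechanism behind the negative result is as follows. Starting from a known state, a record can prove that the disturbance has been saturated, and so reveal the state again. The proof is fragile: a slight doubt about the starting state can leave a larger doubt at the end. Repeating such records magnifies whatever an estimator has discarded. The records are chosen adversarially, and we make no claim about random noise.

The closest work we know is that of Cong, Wang and Zhou [6]. They study whether a discrete-time set-membership filter with a wrong initial set stays nonempty and at bounded distance from the correct one. Here we ask whether that distance contracts. Our proofs borrow conformal decompositions from Rockafellar [13], the antipodal argument for continuous encodings from [7], and total positivity from [11]. Dual certificates for consistent sets are also used in [10].

**Outline.** Section II gives the setting and three lemmas. Section III computes the gain, and Section IV proves the lower bound. Section V gives explicit criteria and an example. Section VI concludes.

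**Notations.** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $d_H$ is the Hausdorff distance. An interval of $\mathbb R^n$ is a product of closed intervals. Inequalities, signs and the word "between" apply entrywise. The letters $b,b_j$ denote columns of $B$, and $c^\top,c_i^\top$ denote rows of $C$, with repetitions allowed.

## II. Preliminaries

### A. Estimation problem settings

Consider

$$\dot x=Ax+Bw,\qquad y=Cx+v,\qquad \|w(t)\|_\infty\le1,\quad \|v(t)\|_\infty\le1, \tag{1}$$

where $x(0)$ lies in a compact interval $X_0\subset\mathbb R^n$. The noises are measurable and the bounds hold almost everywhere. Any constant bounds of positive width reduce to these by centering the signals and rescaling the columns of $B$ and the rows of $C$.

**Assumption 1.** The pair $(A,b)$ is controllable for each column $b$ of $B$, and $(A,c^\top)$ is observable for each row $c^\top$ of $C$.

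This holds for minimal SISO systems and for almost every triple $(A,B,C)$.

A trajectory is *consistent* with $y$ on a time interval if its input obeys the bound in (1) and $\|y-Cx\|_\infty\le1$ there. A *record* is a signal $y$ consistent with some trajectory starting in $X_0$. Let $X(t;y,S)$ be the set of endpoints $x(t)$ of trajectories that start in $S$ and are consistent with $y$ on $[0,t]$. It is compact and convex when $S$ is. We write $X(t;y)$ when $S=X_0$.

**Definition 1.** An *interval estimator* is a causal rule that assigns to each record $y$ and time $t$ an interval containing $X(t;y)$. The *tightest* one returns the smallest such interval.

**Definition 2.** An interval estimator has *finite memory* if there exist a time $t_0\ge1$, an integer $N\ge0$, an unbounded set $\mathcal T\subset[t_0,\infty)$ and a *summary* $\xi$, defined on the continuous records on $[0,t_0]$, such that:

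- (a) $\xi$ either maps continuously into $\mathbb R^N$ for the uniform norm, or takes at most $2^N$ values;
- (b) two continuous records that have the same summary and agree after $t_0$ receive the same interval at every $t\in\mathcal T$.

The past has to be compressed only once, and the output map is arbitrary. The definition covers:

- nonlinear time-varying state-space estimators whose state depends continuously on the data;
- moving-window estimators;
- recursions that compute the interval at $t$ from the interval at $t-T$ and the intervening data, as in [1, Prop. 2], provided the stored interval depends continuously on the data or has finite precision. For these, take $\mathcal T=\{t_0+kT:k\ge1\}$.

### B. Preliminary material on interpolation maps

A *pattern* of length $T$ consists of $k\ge0$ impulses $(s_j,b_j)$ and $k$ samples $(t_i,c_i)$. All times lie in $(0,T)$, and no $s_j$ equals a $t_i$. Amplitudes $\beta\in\mathbb R^k$ generate the trajectory

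$$d(t)=e^{At}d_0+\sum_{s_j<t}\beta_je^{A(t-s_j)}b_j .$$

Set $H_{ij}=c_i^\top e^{A(t_i-s_j)}b_j$ if $s_j<t_i$, and $H_{ij}=0$ otherwise. The pattern is *regular* if $H$ is invertible. In that case exactly one $\beta$ makes all the samples $c_i^\top d(t_i)$ vanish.

**Definition 3.** The resulting linear map $\Phi:d_0\mapsto d(T)$ is an *interpolation map*. Let $\mathcal S_T$ be the set of these maps, and put

$$K(T)=\sup_{\Phi\in\mathcal S_T}\|\Phi\|,\qquad \chi=\limsup_{T\to\infty}\frac{\log K(T)}{T}.$$

The empty pattern gives $e^{AT}\in\mathcal S_T$, and concatenation gives $\mathcal S_T\mathcal S_{T'}\subset\mathcal S_{T+T'}$. Hence, once $K(T)$ is infinite, it stays infinite and $\chi=\infty$.

Rescaling columns of $B$ or rows of $C$ leaves $\mathcal S_T$ unchanged. Replacing $A$ by $A+aI$ multiplies it by $e^{aT}$. In particular, $\chi=0$ for at most one system in each family $(A+aI,B,C)$, $a\in\mathbb R$.

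The first lemma does not need Assumption 1.

**Lemma 1.** *Let $K(T)<\infty$, and let $\bar x,x$ be trajectories on $[0,T]$ with bounded inputs $\bar w,w$. There is a trajectory $\tilde x$ with $\tilde x(0)=\bar x(0)$, whose input lies between $\bar w$ and $w$, whose output $C\tilde x$ lies between $C\bar x$ and $Cx$, and which satisfies*

$$\|\tilde x(T)-x(T)\|\le K(T)\,\|\bar x(0)-x(0)\|.$$

*Proof.* Put $d=x-\bar x$ and $u=w-\bar w$. Divide $[0,T]$ into $m$ equal cells. Place an impulse through each column of $B$ at each midpoint, and sample each row of $C$ at each interior grid point.

Let $\mathcal V$ be the linear space of triples $(\theta,\beta,z)$, where $z$ lists the samples of the trajectory with initial state $\theta d(0)$ and amplitudes $\beta$. Let $g\in\mathcal V$ have $\theta=1$ and amplitudes equal to the integrals of $u$ over the cells. Its trajectory is uniformly within $O(1/m)$ of $d$.

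A nonzero vector of a subspace is *elementary* if its support is minimal. By [13], $g$ is a sum of elementary vectors of $\mathcal V$ whose nonzero entries have the same signs as the corresponding entries of $g$.

Consider a term $(\theta,\beta,z)$ of this sum with $\theta>0$. The matrix from its nonzero amplitudes to its vanishing samples has full column rank. Otherwise $\mathcal V$ would contain a nonzero vector with first entry zero and strictly smaller support. Selecting independent rows gives a regular pattern, so this term ends at $\theta\,\Phi d(0)$ for some $\Phi\in\mathcal S_T$.

Let $f^m$ be the sum of the trajectories of all terms with $\theta>0$. These values of $\theta$ add up to one, so

$$f^m(0)=d(0),\qquad \|f^m(T)\|\le K(T)\|d(0)\|.$$

The amplitudes and samples of $f^m$ lie between zero and those of $g$. In particular, its amplitudes are the cell integrals of an entrywise product $\mu^mu$, where $\mu^m$ is a step function with entries in $[0,1]$.

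Along a subsequence, $\mu^m$ has a weak-$*$ limit $\mu$. Then $f^m$ converges uniformly to the solution of $\dot f=Af+B(\mu u)$, $f(0)=d(0)$. The output $Cf$ lies between $0$ and $Cd$ at all times. Take $\tilde x=x-f$. ∎

### C. Records that determine the disturbance

A *deviation* is a solution of $\dot d=Ad+Bu$ with locally bounded $u$.

**Definition 4.** A *lock* of length $\tau$ consists of samples $(t_i,c_i)$, with $0<t_1<\dots<t_k=\tau$, and nonzero weights $\alpha_i$ such that

$$p(s)=\sum_{t_i>s}\alpha_ie^{A^\top(t_i-s)}c_i\ne0\qquad(0\le s<\tau).$$

Put $\varphi=B^\top p$. A deviation *passes* the lock if $\varphi_ju_j\le0$ almost everywhere for all $j$, and $\alpha_ic_i^\top d(t_i)\ge0$ for all $i$. It passes *strictly* if the latter inequalities are strict.

Consider consecutive locks whose sample times are at least $2\eta$ apart and at least $2\eta$ after the start. We associate with them the following noises. The disturbance is $\bar w=\operatorname{sign}\varphi$. The measurement noise $\bar v$ is the sum of the tent functions

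$$\operatorname{sign}(\alpha_i)\max\{0,\,1-|t-t_i|/\eta\},$$

each placed in the output channel of $c_i$. Let $\bar x$ be any trajectory driven by $\bar w$, and let $y=C\bar x+\bar v$.

**Lemma 2.** *Under Assumption 1:*

- *(a) If a deviation passes a lock and $p(0)^\top d(0)\le0$, then $u=0$ almost everywhere and all its samples vanish. In particular, $d(0)=0$ implies $d\equiv0$.*
- *(b) If $x$ is consistent with $y$ up to the end of one of the locks, then $x-\bar x$ passes all locks up to that time.*
- *(c) If $d$ passes these locks, with $\|u\|_\infty\le2$, $\|Cd\|_\infty\le1$ and $\|C\dot d\|_\infty\le1/\eta$, then $\bar x+d$ is consistent with $y$ up to that time.*

*Proof.* (a) Variation of constants gives

$$\sum_i\alpha_ic_i^\top d(t_i)=p(0)^\top d(0)+\int_0^\tau\varphi^\top u\,ds .$$

All terms on the left are nonnegative and all terms on the right are nonpositive, so they all vanish. By controllability and piecewise analyticity, each $\varphi_j$ has finitely many zeros. Hence $u=0$.

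(b) The input bound gives $\varphi_j(w_j-\bar w_j)\le0$. By continuity, $\|\bar v-Cd\|_\infty\le1$ holds at every time, where $d=x-\bar x$. At the peak of a tent this gives $\alpha_ic_i^\top d(t_i)\ge0$.

(c) The input $\bar w+u$ obeys its bound. Under the $i$-th tent, $\operatorname{sign}(\alpha_i)c_i^\top d(t)$ lies in $[-|t-t_i|/\eta,\,1]$. The corresponding entry of $\bar v-Cd$ therefore lies in $[-1,1]$. Away from its tents, each entry of $\bar v$ is zero. ∎

The next lemma shows that locks can imitate every interpolation map.

**Lemma 3.** *Let Assumption 1 hold, and let $d_0\ne0$, $\Phi\in\mathcal S_T$ and $\varepsilon>0$. There are a lock of length $T$ and a nonempty open set $\mathcal O$ within distance $\varepsilon$ of $\Phi d_0$ with the following property. Each point of $\mathcal O$ is the endpoint of a deviation that starts at $d_0$ and passes the lock strictly.*

*Proof.* Take the pattern of $\Phi$ and the amplitudes $\beta$ belonging to $d_0$. Delete the impulses of amplitude zero, and delete as many samples while keeping $H$ invertible. The trajectory is unchanged. Then perturb the times slightly to make them distinct. Every perturbation in this proof can be arbitrarily small.

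Suppose some impulses remain. Choose $\alpha$ near $-H^{-\top}\beta$ with no zero entry. Then $b_j^\top p(s_j)=(H^\top\alpha)_j$ has the sign of $-\beta_j$. Replace $\beta$ by $\beta+\delta H^{-1}\alpha$ with $\delta>0$ small, so that the samples become $\delta\alpha$. Next, replace the impulses by narrow rectangular pulses. The samples keep their signs. On each closed pulse interval, the relevant entry of $\varphi$ is nonzero and has the sign opposite to the pulse.

If no impulse remains, observability gives $t_1\in(0,T)$ with $c_1^\top e^{At_1}d_0\ne0$. Use this single sample, with a weight of the same sign.

In both cases there is a closed interval before the last sample on which $\varphi_1\neq0$. Add small inputs of sign $-\varphi_1$ in the first channel on this interval. By controllability, the endpoints $d(T)$ then contain an open set. Shrink it to an open set $\mathcal O$ on which a fixed row $c^\top$ has constant nonzero sign.

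Append the sample $(T,c)$ with a small weight of this sign. Finally, perturb the weights so that $p$ is nonzero on each interval between samples, which only excludes finitely many proper subspaces. All sign conditions persist. ∎

## III. How the tightest estimator depends on its past

### A. The exact gain

**Theorem 1.** *Under Assumption 1, for every $T>0$,*

$$\sup\frac{d_H\big(X(T;y,\{x_0\}),\,X(T;y,\{x_0'\})\big)}{\|x_0-x_0'\|}=K(T).$$

*The supremum is over all $x_0\ne x_0'$ and all signals $y$ for which both sets are nonempty.*

*Proof.* Let $\bar x$ and $x$ be consistent trajectories from $x_0$ and $x_0'$. The trajectory $\tilde x$ of Lemma 1 is then consistent and starts at $x_0$. By symmetry, the ratio is at most $K(T)$.

Conversely, fix $\Phi\in\mathcal S_T$, a unit vector $d_0$ and $\varepsilon>0$. Take a lock and a deviation $d$ from Lemma 3. Let $y$ be the associated signal, with $\bar x(0)=0$. By Lemma 2(a) and (b), $X(T;y,\{0\})=\{\bar x(T)\}$. By Lemma 2(c), $X(T;y,\{\delta d_0\})$ contains $\bar x(T)+\delta d(T)$ for small $\delta>0$. The ratio is therefore at least $\|\Phi d_0\|-\varepsilon$. ∎

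**Remark 1.** The quantity $K(T)$ is a dynamic counterpart of the bound on scaled projections in [16], and it has a Kalman interpretation. Choose finitely many impulse and sample instants, give their noises arbitrary positive variances, and run the Kalman filter from zero initial covariance. Let $\Psi$ be the matrix from its initial estimate to its estimate at $T$.

A weighted least-squares solution is a convex combination of the solutions of the invertible square subsystems [3]. Hence $\|\Psi\|\le K(T)$. Conversely, each $\Phi$ is a limit of such matrices as the sample variances tend to zero. The tightest estimator is thus exactly as sensitive as the worst of these Kalman filters, which explains why stability for each fixed tuning is not enough.

### B. Approximation over a moving window

Suppose $\chi<0$. Since $K(T)\ge\|e^{AT}\|$, the matrix $A$ is Hurwitz, and some compact interval $R$ contains all trajectories of (1). For $t\ge T$, let $X_T(t;y)$ be the set of endpoints of trajectories that start in $R$ at time $t-T$ and are consistent with $y$ on $[t-T,t]$. For $t<T$, put $X_T(t;y)=X(t;y)$.

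**Proposition 1.** *If $\chi<0$, then for every record and all $t\ge0$,*

$$X(t;y)\subset X_T(t;y),\qquad d_H\big(X(t;y),X_T(t;y)\big)\le K(T)\operatorname{diam}R .$$

*The interval hull of $X_T$ is therefore a finite-memory estimator whose bounds converge to the tightest ones exponentially in $T$, uniformly in time and in the record.*

*Proof.* The inclusion is clear. Let $\bar x$ start in $X_0$ and be consistent with the whole record, and let $x$ be any trajectory in the definition of $X_T(t;y)$. Apply Lemma 1 on $[t-T,t]$. Following $\bar x$ until $t-T$ and $\tilde x$ afterwards gives a point of $X(t;y)$ within $K(T)\operatorname{diam}R$ of $x(t)$. ∎

## IV. A lower bound for all finite-memory estimators

**Theorem 2.** *Let $n\ge2$, let Assumption 1 hold, and suppose $\sup_TK(T)=\infty$. There is $\gamma>0$, depending only on $(A,B,C)$, with the following property. For every finite-memory interval estimator there are a record $y$ and times $T_m\to\infty$ such that*

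- *$X(T_m;y)$ is a single point, and*
- *the interval returned at $T_m$ has diameter at least $\gamma$.*

*The record is locally Lipschitz. If $A$ is Hurwitz, its Lipschitz constant is bounded independently of the estimator.*

After subtracting a free response, we may assume $0\in X_0$. We first show that any summary loses some information. We then magnify the loss.

### A. Two records with the same summary

**Lemma 4.** *Let $n\ge2$, let Assumption 1 hold, and let $t_0,\xi$ be as in Definition 2. There are records $y^+,y^-$ on $[0,t_0]$ with the same summary and the same value at $t_0$, such that some boundary point of $X(t_0;y^-)$ is interior to $X(t_0;y^+)$. Their Lipschitz constants are bounded in terms of $(A,B,C)$.*

*Proof.* Let $c^\top$ be the first row of $C$, and put $\kappa=\|B^\top c\|_1$. By controllability, there is $\rho>0$ such that every state of norm at most $\rho$ can be reached from rest in time $1/2$, with $\|w\|_\infty$, $\|Cx\|_\infty$ and $\|C\dot x\|_\infty$ all at most $1/2$. By observability and $n\ge2$, there is $q$ with

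$$\|q\|\le\rho/4,\qquad c^\top q=0,\qquad \rho_1:=c^\top Aq>0.$$

*A family of records.* Put $\varepsilon=\frac12(N+2)^{-2}$. For $0\le j\le N+2$, let $\sigma_j=j/(N+2)$ and $\ell_j(\sigma)=2\sigma_j\sigma-\sigma_j^2$. For $a=(a_1,\dots,a_{N+1})\in[-1,1]^{N+1}$, set $a_0=a_{N+2}=0$ and

$$L_a(\sigma)=\max_j\big(\ell_j(\sigma)+\varepsilon a_j\big).$$

Since $\ell_i(\sigma_j)=\sigma_j^2-(\sigma_i-\sigma_j)^2$, we have

$$L_a(\sigma_j)=\ell_j(\sigma_j)+\varepsilon a_j. \tag{2}$$

Let $\tau\le1/2$ be small and $t_1=t_0-\tau$. Define

$$\bar z_a(t)=\min\{1,t_1-t\}\quad(t\le t_1),\qquad \bar z_a(t_1+\tau\sigma)=\tau\big(\kappa\sigma+\rho_1L_a(\sigma)\big)\quad(0\le\sigma\le1).$$

Let $y_a$ have first entry $\bar z_a-1$ and all other entries zero. These signals are uniformly Lipschitz, depend continuously on $a$, and agree at $t_0$.

Consistency with $y_a$ requires $c^\top x\le\bar z_a$. For small $\tau$ we have $0\le\bar z_a\le1$, so this condition is also sufficient when $\|w\|_\infty\le1$ and $\|Cx\|_\infty\le1$. In particular, $X(t_1;y_a)$ contains the half-ball $\{\|x\|\le\rho,\ c^\top x\le0\}$.

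Fix a closed ball in the interior of this half-ball. For small $\tau$, the free responses from it remain consistent until $t_0$. Thus all $y_a$ are records, and the sets $X(t_0;y_a)$ have a common interior point.

*Different parameters give different sets.* Suppose $a_j=1$ and $a'_j=-1$. Start at time $t_1$ from

$$2\sigma_jq-\tau\rho_1\sigma_j^2\,c/\|c\|^2,$$

which lies in the half-ball, and apply $w=\operatorname{sign}(B^\top c)$. Then

$$c^\top x(t_1+\tau\sigma)=\tau\big(\kappa\sigma+\rho_1\ell_j(\sigma)\big)+O(\tau^2). \tag{3}$$

The error constants depend only on the system. For small $\tau$ this output stays below $\bar z_a$, so the endpoint $x^j$ belongs to $X(t_0;y_a)$.

Any trajectory with $\|w\|_\infty\le1$ that ends at $x^j$ stays within $O(\tau)$ of $2\sigma_jq$ on $[t_1,t_0]$. Its output therefore has slope at most $\kappa+2\rho_1\sigma_j+O(\tau)$. Integrating backwards from $t_0$ and using (3), its output at $t_1+\tau\sigma_j$ is at least

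$$\tau\big(\kappa\sigma_j+\rho_1\ell_j(\sigma_j)\big)-O(\tau^2).$$

By (2), this exceeds $\bar z_{a'}$ for small $\tau$. Hence $x^j\notin X(t_0;y_{a'})$. One choice of $\tau$ works for all $a,a',j$.

*Equal summaries.* If $\xi$ is continuous, the Borsuk–Ulam theorem gives $a$ on the boundary of the cube with $\xi(y_a)=\xi(y_{-a})$. If $\xi$ takes at most $2^N$ values, two of the $2^{N+1}$ vertices have the same summary. In either case we obtain $a,a',j$ with equal summaries, $a_j=1$ and $a'_j=-1$.

Set $y^+=y_a$ and $y^-=y_{a'}$. The segment from a common interior point to $x^j$ leaves the closed set $X(t_0;y^-)$ before reaching $x^j$. By convexity, the exit point is interior to $X(t_0;y^+)$. ∎

### B. Proof of Theorem 2

*Step 1: a finite list of amplifiers.* Fix a unit vector $d_0$. Lemma 3 with $\Phi=e^{A}$ gives a lock and an open set $\mathcal O$ of endpoints. Since $K$ is unbounded and $\mathcal O$ contains a ball, there are $d'\in\mathcal O$ and an interpolation map $\Phi'$ with $\|\Phi'd'\|>3$. Apply Lemma 3 to $d'$ and $\Phi'$.

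We obtain two consecutive locks and a deviation from $d_0$ that passes both strictly and ends with norm greater than $2$. Call these locks, together with the input, an *amplifier*. The same amplifier works for all initial states near $d_0$. By compactness, finitely many cover the unit sphere, and by scaling they apply to every nonzero state.

Let $\tau_*$ bound their lengths. During an amplifier, $\|d\|+\|u\|$ is at most a fixed multiple of the initial norm. Choose $\eta\le1/4$ so that, in all these locks, the samples are at least $2\eta$ apart and at least $2\eta$ after the start. These constants depend only on the system.

*Step 2: reducing one set to a point.* Take $y^\pm$ from Lemma 4, and let $\bar x_0$ be the boundary point it provides. Let $p_0\ne0$ be an outer normal to $X(t_0;y^-)$ at $\bar x_0$.

Choose times $\tau_i$ within $1/4$ of $i$, for $i=1,\dots,n$, so that the vectors $e^{A^\top\tau_i}c$ form a basis in which $p_0$ has no zero coordinate. This is possible because the curve $e^{A^\top t}c$ spans $\mathbb R^n$. Indeed, the determinants in Cramer's rule are then analytic functions of the times, none identically zero. The coordinates $\alpha_i$ of $p_0$ define a lock with $p(0)=p_0$. Place it at time $t_0$.

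A deviation starting in $X(t_0;y^-)-\bar x_0$ satisfies $p_0^\top d(t_0)\le0$. If it passes this lock, Lemma 2(a) gives $u=0$ and $n$ independent vanishing samples. It is therefore identically zero.

On the other hand, the free response with samples $c^\top d(t_0+\tau_i)=\alpha_i$ is nonzero and passes the lock. From now on $d$ denotes this deviation.

*Step 3: magnifying the deviation.* We extend $d$ and the sequence of locks in stages. Stage $m$ proceeds as follows.

- Apply amplifiers until $\|d\|$ exceeds both $m$ and the supremum of $\|d\|+\|u\|$ before this stage.
- Choose $T_m\in\mathcal T$ at least one time unit later. Continue with amplifiers until the time remaining before $T_m$ lies in $[1,1+\tau_*]$.
- Finish with $u=0$ and a lock having the single sample $(T_m,c)$. Choose the sign of its weight so that $d$ passes.

The last piece changes the norm by a factor of at most $e^{\|A\|(1+\tau_*)}$ in either direction. Hence there is $M$, depending only on the system, such that

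$$\sup_{t_0\le t\le T_m}\big(\|d(t)\|+\|u(t)\|\big)\le M\|d(T_m)\|,\qquad \|d(T_m)\|\to\infty. \tag{4}$$

*Step 4: the two records.* Let $\bar w,\bar v$ be the noises associated with these locks, and let $\bar x$ start from $\bar x_0$ at $t_0$. On $[t_0,t_0+\eta]$, replace $\bar v$ by the linear ramp from $y^\pm(t_0)-C\bar x_0$ to $0$. Since $\bar x_0$ is interior to $X(t_0;y^+)$, this ramp stays strictly inside the noise bounds.

Continue both $y^+$ and $y^-$ by $C\bar x+\bar v$. Both are locally Lipschitz records. If $A$ is Hurwitz, all trajectories of (1) are uniformly bounded, which gives the claimed Lipschitz bound.

By Step 2 and Lemma 2(a) and (b),

$$X(T_m;y^-)=\{\bar x(T_m)\}\qquad\text{for all }m.$$

Put $d_m=\gamma\,d/\|d(T_m)\|$. By (4), there is $\gamma>0$, depending only on the system, for which $d_m$ satisfies the bounds of Lemma 2(c) on $[t_0,T_m]$. Moreover, $d_m\to0$ uniformly on $[t_0,t_0+\eta]$. For large $m$, the trajectory $\bar x+d_m$ therefore starts in $X(t_0;y^+)$ and respects the noise bound during the ramp. So $X(T_m;y^+)$ contains both $\bar x(T_m)$ and $\bar x(T_m)+d_m(T_m)$.

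The estimator returns the same interval for $y^+$ and $y^-$ at $T_m$. This interval has diameter at least $\gamma$. Take $y=y^-$ and discard finitely many $m$. ∎

**Remark 2.** Exact saturation of the noise is not essential at any fixed $T_m$. The proof of Lemma 4 gives a trajectory that explains both $y^\pm$ on $[0,t_0]$ with noises strictly inside their bounds. Continue it with such noises to a continuous output $y^\circ$, and replace the common continuation $y$ by $(1-\mu)y+\mu y^\circ$.

For $0<\mu<1$, the new record can be generated without saturation. The estimator's diameter at $T_m$ is still at least $(1-\mu)\gamma$. By compactness of the set of trajectories, the tightest diameter tends to zero with $\mu$.

## V. Which systems forget?

### A. Systems with a positive exponent

**Theorem 3.** *Let $n\ge2$ and let Assumption 1 hold. Then $\chi=\infty$ in each of the following cases:*

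- *(a) some entry of $Ce^{At}B$ vanishes at some $t\ge0$;*
- *(b) $A$ has a non-real eigenvalue;*
- *(c) $B$ has three columns $b_1,b_2,b_3$ such that $e^{As}b_i$ is not parallel to $b_j$ for any $i\ne j$ and $s\in\mathbb R$.*

*Moreover, $\chi\ge\operatorname{Re}\lambda$ for every pole or zero $\lambda$ of an entry of the transfer matrix.*

Case (a) includes every channel of relative degree at least two. Case (c) holds for almost every system with $n\ge3$ and at least three inputs, because each set $\{re^{As}b_i:r,s\in\mathbb R\}$ then has measure zero.

*Proof.* Suppose $K(T)<\infty$ for all $T$. We show that none of (a), (b), (c) holds.

Call a pair of subspaces $(E,Z)$ *admissible* if $E$ is spanned by $k$ independent vectors $e^{As_j}b_j$ with $s_j>0$, and $Z$ is the common kernel of $k$ independent rows $c_i^\top e^{At_i}$ with $t_i\ge0$. If $E$ and $Z$ are complementary, let $\Pi$ be the projector onto $Z$ along $E$.

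Choose $r>\max s_j$ and $T>r+\max t_i$. Impulses at $r-s_j$ and samples at $r+t_i$ give $e^{A(T-r)}\Pi e^{Ar}\in\mathcal S_T$. Thus $\|\Pi\|\le e^{\|A\|T}K(T)$. Projectors onto and along subspaces that approach a nontrivial intersection are unbounded. Consequently:

(P) *Every limit of complementary admissible pairs with bounded times is complementary.*

Fix a channel $h(t)=c^\top e^{At}b$. For $1\le k\le n$, put

$$E_k=\operatorname{span}(b,\dots,A^{k-1}b),\qquad Z_k=\bigcap_{0\le i<k}\ker c^\top A^i,\qquad D_k(t)=\det\big[h^{(i+j)}(t)\big]_{0\le i,j<k}.$$

The pair $(e^{At}E_k,Z_k)$ is complementary exactly when $D_k(t)\ne0$. For $t>0$, clustering the impulses and the samples shows that it is a limit of admissible pairs.

The function $D_k$ is the Wronskian of the analytic functions $h,\dots,h^{(k-1)}$, which are independent by minimality. Its zeros are therefore isolated. By (P), it has no zero on $[0,\infty)$. Taking $k=1$ excludes (a).

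To exclude (b), we use an argument from the theory of the Toda lattice (compare [8]). Put $D_0=1$. Sylvester's determinant identity gives

$$(\log|D_k|)''=r_k:=D_{k-1}D_{k+1}/D_k^2\qquad(1\le k<n).$$

Each $r_k$ has constant sign, so $D_k'/D_k$ is monotone. Its limit is finite, since a nonzero exponential polynomial neither grows nor decays faster than every exponential. Also $D_n'/D_n=\operatorname{tr}A$. Hence the $r_k$ are absolutely integrable, and the functions $\omega_k=D_k'/D_k-D_{k-1}'/D_{k-1}$ have real limits.

The monic orthogonal polynomials of the moment sequence $(h^{(j)}(t))_j$ satisfy the three-term recurrence [5]

$$P_0=1,\qquad P_1=\lambda-\omega_1,\qquad P_k=(\lambda-\omega_k)P_{k-1}-r_{k-1}P_{k-2}.$$

By the Cayley–Hamilton theorem, $P_n=\det(\lambda I-A)$ for every $t$. Let $t\to\infty$ along a sequence on which $\sum_k|r_k|\to0$. We obtain $\det(\lambda I-A)=\prod_k(\lambda-\omega_k(\infty))$, so all eigenvalues are real.

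Now suppose (c) holds, and put $h_j(t)=c^\top e^{At}b_j$. The three functions $h_j'/h_j$ are analytic on $[0,\infty)$, nonconstant, and converge to the largest eigenvalue of $A$. Two of them take values on the same side of this limit. Therefore $h_i'(s)/h_i(s)=h_j'(s')/h_j(s')$ for some $i\ne j$ and $s,s'>0$.

The plane spanned by $e^{As}b_i$ and $e^{As'}b_j$ is then not complementary to $Z_2$. It becomes complementary after an arbitrarily small change of $s$. This contradicts (P).

It remains to prove the last assertion. For poles it follows from $e^{AT}\in\mathcal S_T$. For zeros we may assume $c^\top b\ne0$, by (a). Put $\Pi=I-bc^\top/(c^\top b)$. The matrices $(\Pi e^{AT/m})^m$ lie in the closure of $\mathcal S_T$. On $\ker c^\top$ they converge to $\exp(T\Pi A)$. The eigenvalues of $\Pi A$ on this subspace are the zeros of the channel, so $K(T)\ge e^{T\operatorname{Re}\lambda}$. ∎

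### B. Relaxation systems

Following [17], a SISO system is called a *relaxation system* if its transfer function is, up to sign, $\sum_{i=1}^n g_i/(\lambda-\lambda_i)$ with $g_i>0$ and distinct real $\lambda_i\le0$.

**Theorem 4.** *A minimal SISO relaxation system has coordinates in which $0\le\Phi\le e^{AT}$ for all $\Phi\in\mathcal S_T$. In particular, $\chi=\max_i\lambda_i$.*

Thus, for stable systems of this kind, the tightest closed-loop estimator forgets at least at the open-loop rate on every record.

*Proof.* Start from the diagonal realization with $b=\pm c=(\sqrt{g_i})_i$. An orthogonal change of coordinates makes $A$ tridiagonal with nonnegative off-diagonal entries, and makes $b$ and $c$ multiples of the first basis vector $e_1$. Then $e^{At}$ is *totally nonnegative*, meaning that all its minors are nonnegative (compare [11]). Indeed, it is a limit of products of nonnegative bidiagonal matrices.

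We prove a more general claim by induction on $k$. Allow arbitrary totally nonnegative transition matrices before, between and after the events of a regular pattern. Then $\Phi$ lies between zero and their ordered product. For $k=0$ there is nothing to prove.

For $k\ge1$, the first sample is immediately preceded by an impulse, since otherwise $H$ has a zero row. Let $F$ be the transition matrix between these two events. If $F_{11}=0$, the $2\times2$ minors give $F_{1j}F_{i1}=0$ for all $i,j$. The first row or the first column of $F$ then vanishes, and $H$ is singular. Hence $F_{11}>0$.

Solve the equation of this sample for the amplitude of this impulse. This removes both events, preserves regularity, and replaces $F$ by

$$F'=F-Fe_1e_1^\top F/F_{11}.$$

The first row and column of $F'$ vanish. Each of its other minors equals the corresponding minor of $F$, bordered by the first row and column, divided by $F_{11}$. So $F'$ is totally nonnegative and $0\le F'\le F$.

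The product of $F'$ with its two neighbours is totally nonnegative by the Cauchy–Binet formula. The induction hypothesis now proves the claim. ∎

### C. An example

Between Theorems 3 and 4, the sign of $\chi$ can change at a threshold. Consider

$$A=\begin{bmatrix}-1&\zeta-2\\0&-2\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad \zeta\notin\{1,2\}.$$

This system is minimal, with transfer function $(\lambda+\zeta)/((\lambda+1)(\lambda+2))$ and impulse response $h(t)=(\zeta-1)e^{-t}-(\zeta-2)e^{-2t}$.

**Proposition 2.** *For this system, $\chi<0$ if $1<\zeta<4+2\sqrt2$, and $\chi>0$ if $\zeta<1$ or $\zeta>4+2\sqrt2$.*

*Proof.* For $\zeta<1$, $h$ changes sign and Theorem 3 applies. For $1<\zeta<2$, Theorem 4 applies. Let $\zeta>2$.

Suppose a regular pattern has two samples with no impulse between them. The state vanishes there, since a nonzero free output has at most one zero. By uniqueness of the amplitudes it stays zero, so $\Phi=0$.

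In every other regular pattern, impulses and samples alternate. At each sample the state is a multiple of $e_2$. Starting from $e_2$, wait a time $\sigma$, apply an impulse, and sample a time $\tau$ later. The new state is $\nu e_2=e^{A\tau}(e^{A\sigma}e_2+\beta B)$. Taking the determinant with $e^{A\tau}B$ gives

$$\nu=\frac{e^{-3\tau}}{h(\tau)}\,f(\sigma),\qquad f(\sigma)=(\zeta-1)e^{-2\sigma}-(\zeta-2)e^{-\sigma}.$$

The first factor is at most $e^{-2\tau}$ and tends to $1$ as $\tau\to0$. The second satisfies

$$-(\zeta-2)e^{-\sigma}\le f(\sigma)\le e^{-2\sigma},\qquad \min f=-\frac{(\zeta-2)^2}{4(\zeta-1)}.$$

This minimum equals $-1$ at $\zeta=4+2\sqrt2$. Above this value, some $\sigma,\tau$ give $|\nu|>1$, and repeating them yields $\chi>0$.

Below this value, there is $a>0$ with $|\nu|\le e^{-a(\sigma+\tau)}$ for all $\sigma,\tau$. The same determinant computation bounds the map up to the first sample by a constant times $e^{-(\sigma+\tau)}$. The final free response also decays exponentially. Hence $\chi<0$. ∎

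For $\zeta=7$, the matrix $A$ is Metzler and Hurwitz, and $B\ge0$. As observed in [1], the tightest open-loop estimator of such a system has an exact linear realization, here with four states. Its tightest closed-loop estimator nevertheless cannot be uniformly approximated with finite memory.

## VI. Conclusion

Under constant bounds and Assumption 1, we have determined the exact worst-case sensitivity of the consistent set to the initial state. For order at least two and $\chi\ne0$, the sign of its growth rate $\chi$ decides whether memory can be traded for tightness uniformly over the data. When $\chi<0$, a moving window suffices. When $\chi>0$, a fixed gap remains for every finite-memory estimator.

Three questions are left open: the marginal case in which $\chi=0$ and $K$ is bounded, multivariable systems that violate Assumption 1, and a procedure for computing $\chi$ in general.
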